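\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\mP}{\mathbf\Omega}
\newcommand{\mI}{\mathbf I}
\newcommand{\mQ}{\mathbf Q}
\newcommand{\mJ}{\mathbf J}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\be}{\bm e}
\newcommand{\bX}{\bm X}
\newcommand{\bU}{\bm U}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bzeta}{\bm\zeta}
\newcommand{\bdelta}{\bm\delta}
\newcommand{\bzero}{\bm 0}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
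\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title[Global Contraction of the Generator Update]{Global Contraction of the Generator Update in Semiparametric Elliptical Mixture Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Semiparametric elliptical mixture clustering learns an unknown radial generator by repeatedly reweighting Mahalanobis radii with posterior responsibilities. The available guarantee for this step requires well-separated clusters and an accurate initial generator. We show that the step needs neither. In every dimension $p\ge2$, the update over nonincreasing generators is a global contraction in Kullback--Leibler divergence, with a factor that depends only on the smallest mixing proportion. Errors in the other parameters enter through one additive term, and an empirical version reaches its statistical accuracy in $O(\log n)$ iterations from any start. The main tool is a reverse data-processing inequality: deleting the cluster labels reduces the divergence between two generators by at most a constant factor, uniformly in the centers, the shape matrix, and the dimension. We derive it from a uniform, one-sided inversion formula for the discrete Pompeiu problem. The contraction fails for $p=1$, and under heavy tails no amount of separation drives the factor to zero.
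\end{abstract}

\maketitle

\section{Introduction}
Elliptical mixtures describe clusters by their locations, a shape matrix, and a radial law. Leaving the radial law unspecified protects a clustering procedure against a wrong guess about the tails, but it creates a circular estimation problem. The radial law is the distribution of the distance from an observation to its own center, and that center is unknown. The posterior probabilities that would identify the center depend, in turn, on the radial law.

We study this circularity in the model of \citet{FZ2026}, in which an observation in $\R^p$ has density
\begin{equation}\label{eq:model}
 f_{\theta,g}(\bx)=|\mP|^{1/2}\sum_{k=1}^K\pi_k\,g\{\delta_k(\bx)\},
 \qquad
 \delta_k(\bx)=(\bx-\bmu_k)^\top\mP(\bx-\bmu_k).
\end{equation}
Here $\theta=(\bm\pi,\bmu_1,\dots,\bmu_K,\mP)$, and $g$ is the common radial generator. Their generalized expectation--maximization (EM) algorithm updates $g$ by pooling the $K$ radii of every observation, weighted by the current responsibilities. Their contraction theorem concerns the whole EM map near the truth, and it requires a separation large enough that the responsibilities are nearly the true labels.

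Does the generator update need separation at all? When the centers are far apart, the labels can be read off. When the centers coincide, the labels are irrelevant, because all $K$ radii agree. The question is whether some configuration between these extremes can hide a change of generator. On the line it can, since two equally weighted translates of an oscillating perturbation may cancel. We show that for $p\ge2$ a fixed fraction of the information always survives, wherever the centers are.

One line of earlier work estimates generators when cluster membership is available. \citet{L2005} treats a single elliptical sample, and \citet{T2026} apply a kernel estimator to a first-phase partition that is recovered under localization conditions. For univariate location mixtures with an unknown symmetric component, identifiability was studied by \citet{BMV2006} and \citet{HWH2007}. The former invert a two-component mixture by an alternating series of norm $1/|\pi_1-\pi_2|$. Our inversion formula plays the same role, but its norm stays bounded at equal weights and it applies to every $K$.

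A second line concerns the convergence of EM. Nonparametric density updates were proposed by \citet{BCV2007}, \citet{CW2007}, and \citet{BCH2009}, and \citet{LHC2011} proved a descent property for a smoothed version. For convex models, the argument of \citet{CT1984} gives convergence of the likelihood at rate $O(1/t)$; see also \citet{AKL2022}. Geometric rates are known locally in parametric models \citep{BWY2017,CMZ2019}, globally for two balanced Gaussians \citep{XHM2016,DTZ2017}, and under an assumed logarithmic Sobolev inequality \citep{CJ2024}. We know of no earlier global geometric rate for the update of a nonparametric component density in an overlapping location mixture.

Our main tool comes from discrete geometry. \citet{KL2024} proved that a function on $\R^p$, $p\ge2$, vanishes if its weighted sums over all congruent copies of a finite set vanish, provided the weights have nonzero sum. This solved the discrete Pompeiu problem. For positive weights, we prove a stable version in which the inversion has norm bounded uniformly over all configurations and uses only copies lying in a pointed cone. We share with their proof the classical strategy of reducing to exponentials. The uniformity comes from applying Gelfand theory to a whole sequence of configurations at once.

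The paper makes three contributions. First, we prove a reverse data-processing inequality for \eqref{eq:model}, whose constant depends only on the smallest mixing proportion. Second, we deduce global geometric convergence of the generator update, for the population and for samples, without a separation condition. Third, we mark the limits of these results. The inequality fails for $p=1$ and for nonmonotone generators, and large separation cannot make the contraction factor small under heavy tails. For two balanced clusters, the best constant in $\chi^2$ divergence tends to $1/4$ as $p\to\infty$. The results concern the generator block: the other parameters may be inaccurate, but we do not prove that their own updates converge.

Section~\ref{sec:model} defines the update, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} lists open questions. All proofs are in Appendix~\ref{sec:proofs}.

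\section*{Notation}
We write $|\bx|$ for the Euclidean norm of a vector, $\bU$ for a uniform point on the unit sphere, and $\iota_{\by}$ for the unit mass at $\by$. The image of a measure $\nu$ under a map $T$ is $T\nu$, and $\|\nu\|$ is its total variation norm. The solid angle of a cone with vertex $\bzero$ is its standard Gaussian measure. For densities, $\KL(f'\|f)=\int f'\log(f'/f)$, $\chi^2(f'\|f)=\int(f'-f)^2/f$, and $H^2(f',f)=\int(\sqrt{f'}-\sqrt f)^2$, with $0/0=0$. We abbreviate $\int\psi\,dP$ to $P\psi$.

\section{Model and Method}\label{sec:model}

\subsection{Generators and labeled observations}
A generator is a function $g:(0,\infty)\to[0,\infty)$ for which $g(|\bx|^2)$ is a probability density on $\R^p$. Divergences between generators are computed between these densities. If $Z$ is the latent label, the divergence between two generators also equals the divergence between the corresponding laws of $(\bX,Z)$ at any fixed $\theta$. It therefore measures what a labeled observation reveals about $g$. Let $\cG_\downarrow$ be the class of nonincreasing, left-continuous generators. It contains every Gaussian scale mixture. The centers in \eqref{eq:model} need not be distinct.

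\subsection{Population generator update}
Let $P$ be the distribution of the data. It is assumed to have no atoms, but it need not belong to the model. At a working value $(\theta,g)$, the responsibilities are
\[
 r_k(\bx;\theta,g)=\frac{\pi_kg\{\delta_k(\bx)\}}{\sum_l\pi_lg\{\delta_l(\bx)\}},
\]
with $r_k=\pi_k$ where the denominator vanishes. The pooled law $\lambda$ of the squared radii is defined by
\begin{equation}\label{eq:lambda}
 \int\psi\,d\lambda=\int\sum_{k=1}^Kr_k(\bx;\theta,g)\,\psi\{\delta_k(\bx)\}\,dP(\bx).
\end{equation}
If $P$ has density $f^*$ and $g>0$, then $\lambda$ is the squared-radius law of the generator
\begin{equation}\label{eq:raw}
 \bar g(r^2)=g(r^2)\sum_{k=1}^K\pi_k\,\E\Bigl[\frac{f^*}{f_{\theta,g}}\bigl(\bmu_k+r\mP^{-1/2}\bU\bigr)\Bigr].
\end{equation}
The oracle update of \citet{FZ2026} is $\bar g$ followed by a projection. We take this to be the maximum likelihood projection onto a convex class $\cG$. Precisely, an \emph{update of $g$ at $\theta$} is any $g^+\in\cG$ satisfying
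\begin{equation}\label{eq:foc}
 \int\frac{h}{g^+}\,d\lambda\le1\qquad\text{for all }h\in\cG.
\end{equation}
This is the first-order condition for maximizing $\int\log h\,d\lambda$ over $\cG$. For $\cG=\cG_\downarrow$, an update always exists and is the slope of a least concave majorant (Lemma~\ref{lem:grenander}). No bandwidth is involved.

\subsection{Empirical generator update}\label{subsec:empirical}
Let $\bX_1,\dots,\bX_n$, $n\ge3$, be independent draws from $P$, with empirical measure $P_n$. Choose bounded, strictly positive generators $g_1,\dots,g_M\in\cG_\downarrow$, and set
\[
 \cG_n=\Bigl\{\sum_{j=1}^Mw_jg_j:\ \sum_{j=1}^Mw_j=1,\ \min_jw_j\ge\frac1{nM}\Bigr\}.
\]
Starting from any $\widehat g^{(0)}\in\cG_n$, iterate
\begin{equation}\label{eq:empirical}
 \widehat g^{(t+1)}\in\mathop{\mathrm{argmax}}_{h\in\cG_n}\ \sum_{i=1}^n\sum_{k=1}^Kr_k(\bX_i;\theta,\widehat g^{(t)})\log h\{\delta_k(\bX_i)\}.
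\end{equation}
Each step is a concave maximization in $M$ weights, and its solution satisfies \eqref{eq:foc} with $(P,\cG)$ replaced by $(P_n,\cG_n)$. The same sample is used at every step. The class $\cG_n$ takes the place of the kernel and spline smoothing used by \citet{FZ2026}.

\section{Dimension-free theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Dimension and mixing proportions]\label{ass:model}
The dimension is $p\ge2$, and every working parameter $\theta$ satisfies $\min_k\pi_k\ge c_\pi>0$.
\end{assumption}

This implies $K\le1/c_\pi$. Nothing is required of the centers, and $\mP$ may be any positive definite matrix.

\begin{assumption}[Generator class]\label{ass:generator}
The class $\cG$ is a convex subset of $\cG_\downarrow$.
\end{assumption}

\citet{FZ2026} also take the true generator to be decreasing. We need no smoothness or moment condition, except for the explicit rate in Corollary~\ref{cor:rate}.

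\subsection{Reverse data processing}
Deleting the labels can only decrease a divergence. The first result bounds the decrease.

\begin{theorem}[Reverse data-processing inequality]\label{thm:reverse}
For every $c_\pi>0$ there is $c=c(c_\pi)\in(0,1)$ such that, under Assumption~\ref{ass:model}, every generator $g'$ and every $g\in\cG_\downarrow$ satisfy
\begin{equation}\label{eq:reverse}
 c\,\KL(g'\|g)\le\KL(f_{\theta,g'}\|f_{\theta,g})\le\KL(g'\|g).
\end{equation}
The same inequalities hold for $\chi^2$ and $H^2$. They hold for total variation even if $g$ is not monotone.

If $K=2$, one may take $c=1/162$, whatever the mixing proportions. If $p\ge N(K-1)$, where $N=\lceil2/c_\pi\rceil+1$, one may take $c=N^{-13NK}$.
\end{theorem}

Outside the two explicit cases, the constant comes from a compactness argument. The Hellinger version shows that, at a known $\theta$, testing between two nonincreasing generators takes the same number of observations with or without labels, up to a factor depending only on $c_\pi$.

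\subsection{Population contraction}
The update sees an observation only through $\bdelta=(\delta_1(\bX),\dots,\delta_K(\bX))$, computed at the working value $\theta$. Given a target generator $g^\circ$, let $Q^\circ$ and $Q$ be the laws of $\bdelta$ under $f_{\theta,g^\circ}$ and under $P$, and put
\[
 \cE(\theta,g^\circ)=\KL(Q^\circ\|Q),\qquad \cH(\theta,g^\circ)=H(Q^\circ,Q).
\]
These quantities compare distributions on $\R^K$. They satisfy $\cH^2\le\cE\le\KL(f_{\theta,g^\circ}\|P)$, so both vanish at the true parameter of a correctly specified model.

\begin{theorem}[Global contraction]\label{thm:population}
Let Assumptions~\ref{ass:model}--\ref{ass:generator} be in force, and put $\kappa=1-c$. For all $g,g^\circ\in\cG$, every update $g^+$ of $g$ at $\theta$ satisfies
\begin{equation}\label{eq:contraction}
 \KL(g^\circ\|g^+)\le\kappa\,\KL(g^\circ\|g)+\cE(\theta,g^\circ).
\end{equation}
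Hence, if $g^{(t+1)}$ is an update of $g^{(t)}$ at $\theta^{(t)}$, for an arbitrary sequence $\theta^{(t)}$, then
\begin{equation}\label{eq:tracking}
 \KL(g^\circ\|g^{(t)})\le\kappa^t\,\KL(g^\circ\|g^{(0)})+\sum_{s=0}^{t-1}\kappa^{t-1-s}\cE(\theta^{(s)},g^\circ).
\end{equation}
\end{theorem}

Suppose that $P$ has density $f_{\theta^*,g^*}$ with $g^*\in\cG$. At $\theta^{(t)}\equiv\theta^*$, the iterates converge geometrically to $g^*$ from every start at finite divergence. Inside a full EM iteration, they converge whenever the other blocks achieve $\cE(\theta^{(t)},g^*)\to0$ through finite values, however those blocks are updated.

\subsection{Empirical recursion and rate}

\begin{theorem}[Empirical contraction]\label{thm:sample}
Let $\theta$ satisfy Assumption~\ref{ass:model} and be deterministic or independent of the sample. Fix $g^\circ\in\cG_n$ and $x>0$, and put $b=\log(nM)$. With probability at least $1-e^{-x}$, simultaneously for all starting values and all $t\ge0$, the iterates \eqref{eq:empirical} satisfy
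\[
 \KL(g^\circ\|\widehat g^{(t)})\le2b\Bigl(1-\frac c2\Bigr)^t+Cb\Bigl\{\cH^2(\theta,g^\circ)+\frac{Mb+x}{n}\Bigr\},
\]
where $C$ depends only on $c_\pi$.
\end{theorem}

\begin{corollary}[Rate for smooth scale mixtures]\label{cor:rate}
Let $g^*$ be the generator of $e^Y\bxi$, where $\bxi\sim N(\bzero,\mI_p)$ is independent of $Y$. Suppose that, for some $A<\infty$, the density $\rho$ of $Y$ satisfies $\int\{(\sqrt\rho)''\}^2\le A$ and $\rho(y)\le Ae^{-|y|/A}$. There is a choice of $g_1,\dots,g_M$, depending only on $(n,p)$, such that for $\theta$ as in Theorem~\ref{thm:sample}, with probability at least $1-1/n$,
\[
 H^2(\widehat g^{(t)},g^*)\le C\bigl\{n^{-4/5}\log^4n+\cH^2(\theta,g^*)\log n\bigr\}
\]
for all starting values and all $t\ge C\log n$. Here $C$ depends only on $(c_\pi,A)$.
\end{corollary}

The corollary covers the $t$ and Laplace generators. Up to logarithms, its first term corresponds to the nonparametric term $n^{-2/5}$ in the rate of \citet{FZ2026}. Here the error is measured in Hellinger distance over all radii, and the bound is uniform in $p$ and in the overlap of the clusters.

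\subsection{Limits of the contraction}
One might expect separation at least to make the contraction factor small. For heavy tails it does not. Define
\[
 S_\theta=\inf_{s>0}\ \E\Bigl|\sum_{k=1}^K\pi_k\exp\bigl(\mathrm i\,s\,\bU^\top\mP^{1/2}\bmu_k\bigr)\Bigr|^2 .
\]

\begin{proposition}[Lower bound on the contraction factor]\label{prop:lower}
Let $p\ge1$, let $\cG=\cG_\downarrow$, and let $P$ have density $f_{\theta,g^*}$. Suppose that $\gamma(r)=g^*(r^2)$ has a continuous negative derivative on $(0,\infty)$ and that $\gamma(r+1)/\gamma(r)\to1$ as $r\to\infty$. For every $\eta>0$ there is $g\in\cG_\downarrow$, $g\ne g^*$, with $\sup|g/g^*-1|\le\eta$, whose update at $\theta$ satisfies
\[
 \KL(g^*\|g^+)\ge\{(1-S_\theta)^2-\eta\}\,\KL(g^*\|g).
\]
\end{proposition}

The $t$ and slash generators satisfy the hypotheses. There are three consequences.

First, $S_\theta$ does not change when the configuration of centers is dilated. For distinct centers and $p\ge2$, letting $s\to\infty$ gives $S_\theta\le\sum_k\pi_k^2$. With $K$ balanced clusters, the factor is thus at least $(1-1/K)^2$ at every separation. The slow perturbations lie in the tails, so they are not seen by a metric restricted to bounded radii, such as that of \citet{FZ2026}.

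Second, for $p=1$ and two distinct balanced clusters, $S_\theta=0$. Theorems~\ref{thm:reverse} and~\ref{thm:population} therefore fail on the line.

Third, the constant must depend on $c_\pi$. Take $p=2$, $\mP=\mI$, and equal weights on a regular $K$-gon inscribed in the unit circle. If $s_0$ is the first zero of the Bessel function $J_0$, the Jacobi--Anger expansion gives $S_\theta\le2\sum_{l\ge1}J_{lK}(s_0)^2$. Since $|J_m(s_0)|\le(s_0/2)^m/m!$ and $c\le2S_\theta$, any admissible constant obeys $c(1/K)\le\exp\{-(2-o(1))K\log K\}$.

For two balanced clusters, the loss of information has an exact high-dimensional limit.

\begin{proposition}[Two balanced clusters]\label{prop:two}
Let $p\ge2$, $K=2$, $\pi_1=\pi_2=1/2$, and $\bmu_1\ne\bmu_2$. Then
\[
 \frac14-\frac1{2p}\le\inf_{g,g'}\frac{\chi^2(f_{\theta,g'}\|f_{\theta,g})}{\chi^2(g'\|g)}\le\frac14,
\]
where the infimum is over $g\in\cG_\downarrow$ and generators $g'$ with $0<\chi^2(g'\|g)<\infty$. If $g$ is not required to be monotone, the infimum is zero.
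\end{proposition}

In the language of \citet{DLR1977}, the worst-case fraction of missing information about the generator is $3/4+O(1/p)$, at every positive separation.

\section{Conclusion}\label{sec:conclusion}
For $p\ge2$, overlap between clusters costs only a constant factor of information about a common nonincreasing generator, and the generator update contracts globally as a result.

Two questions remain open. The first is whether the best constant is polynomial in $c_\pi$ when $p$ is large relative to $K$. Our explicit bound is far smaller, and the polygon example applies only in the plane. The second is whether the center and precision blocks also converge without separation. Inequality \eqref{eq:tracking} would supply the generator part of such a theorem.

\appendix
\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminary lemmas}
The first lemma is a standard property of the Grenander projection; see \citet{P2001}. Parametrize $u$ by the volume $v$ of the ball of radius $\sqrt u$, so that generators become probability densities on $(0,\infty)$.

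\begin{lemma}[Monotone projection]\label{lem:grenander}
Let $F$ be the distribution function of $v$ under $\lambda$, and let $\widehat F$ be its least concave majorant. The left derivative $g^+$ of $\widehat F$ satisfies \eqref{eq:foc} for $\cG=\cG_\downarrow$.
\end{lemma}

\begin{proof}
Since $F(0+)=0$ and $F(\infty)=1$, the same holds for $\widehat F$, and $g^+\in\cG_\downarrow$. For $t>0$ we have $\{g^+<t\}=(a_t,\infty)$, where $a_t$ is the largest maximizer of $F(v)-tv$, and $F(a_t)=\widehat F(a_t)$. Hence $F(v_0)-F(a_t)\le\widehat F(v_0)-\widehat F(a_t)$ for $v_0>a_t$. Integrating against $t^{-2}dt$ gives
\[
 \int_{(0,v_0]}\frac{dF}{g^+}\le\int_{(0,v_0]}\frac{d\widehat F}{g^+}\le v_0 .
\]
This is \eqref{eq:foc} for the uniform density on $(0,v_0]$. Every member of $\cG_\downarrow$ is a mixture of these densities.
\end{proof}

\begin{lemma}[Rotated exponential sums]\label{lem:exp}
Let $q\ge2$, $m\ge1$, $\bzeta\in\mathbb C^q$, $\bx_1,\dots,\bx_m\in\R^q$, and $\pi_1,\dots,\pi_m>0$. The function $\mQ\mapsto\sum_k\pi_k\exp(\bzeta^\top\mQ\bx_k)$ does not vanish identically on any nonempty open subset of $SO(q)$.
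\end{lemma}

\begin{proof}
We may assume that $\bzeta\ne\bzero$ and, after merging terms, that the $\bx_k$ are distinct. The function is real analytic and $SO(q)$ is connected, so it is enough to show that it does not vanish on all of $SO(q)$.

Choose orthonormal coordinates with $\zeta_1-\mathrm i\zeta_2\ne0$. Choose a rotation $\mQ_0$ such that the projections of the points $\mQ_0\bx_k$ on the first coordinate plane, viewed as complex numbers $z_k$, are distinct. Follow $\mQ_0$ by the rotation of that plane through the angle $\arg w$, where $|w|=1$. The sum becomes
\[
 \sum_kc_k\exp(\alpha_kw+\beta_k/w),\qquad c_k\ne0,\quad\alpha_k=\tfrac12(\zeta_1-\mathrm i\zeta_2)z_k .
\]
If this vanishes on the unit circle, it vanishes for all $w\ne0$. The $\alpha_k$ are distinct, so there is $w_0$ for which the numbers $\operatorname{Re}(\alpha_kw_0)$ are distinct. Along $w=tw_0$ with $t\to\infty$, one term dominates all the others, which is a contradiction.
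\end{proof}

Let $\nu=\sum_k\pi_k\iota_{\by_k}$ be a probability measure on $\R^p$. An \emph{$(L,\omega)$-inversion} of $\nu$ consists of a signed measure $\Lambda$ on the isometries of $\R^p$, with $\|\Lambda\|\le L$, and a cone $\cC$ of solid angle at least $\omega$, such that
\begin{gather}
 \int T\nu\ \Lambda(dT)=\iota_{\bzero},\label{eq:inv}\\
 \bx^\top T\by_k\le0\quad\text{for all $\bx\in\cC$, all $k$, and $|\Lambda|$-almost every $T$.}\label{eq:side}
\end{gather}
Thus a point mass is a combination of congruent copies of $\nu$, all lying on the side of the origin opposite to $\cC$. The existence of an inversion is unaffected by moving $\nu$ isometrically.

\begin{lemma}[Uniform one-sided inversion]\label{lem:inversion}
For every $c_\pi>0$ there are $L<\infty$ and $\omega>0$ such that, for every $p\ge2$, every $\nu$ with $\min_k\pi_k\ge c_\pi$ has an $(L,\omega)$-inversion.
\end{lemma}

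\begin{proof}
\emph{Step 1: placing the configuration in a cone.}
The atoms lie in an affine subspace of dimension $q=\min(p,K+1)\ge2$. An inversion in $\R^q$ gives one in $\R^p$ with the same constants: extend the isometries by the identity and use the cone $\cC\times\R^{p-q}$. Only finitely many pairs $(K,q)$ occur, so we fix one and work in $\R^q$.

Choose $\tau\in(0,1/2)$ such that $|\bU^\top\bv|<2\tau$ has probability less than $K^{-2}$ for a unit vector $\bv$. By a union bound, some unit vector $\be$ satisfies $|\be^\top(\by_k-\by_l)|\ge2\tau|\by_k-\by_l|$ for all $k,l$. Relabel so that $\by_1$ minimizes $\be^\top\by_k$. After a rigid motion, $\be$ is a fixed vector and
\begin{equation}\label{eq:position}
 \by_1=\bzero,\qquad\be^\top\by_k\ge2\tau|\by_k|\quad\text{for all }k.
\end{equation}
Put
\[
 \Gamma=\{\by:\be^\top\by\ge\tau|\by|\},\qquad\cU=\{\mQ\in SO(q):\|\mQ-\mI\|_{\mathrm{op}}<\tau\}.
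\]
Then $\Gamma$ is a closed convex cone, and $\mQ\by_k\in\Gamma$ for $\mQ\in\cU$. The polar cone $\cC$ of $\Gamma$ contains the ball of radius $\tau$ about $-\be$, so it has a solid angle $\omega>0$ depending only on $(K,q)$.

The complex measures supported in $\Gamma$ form a commutative unital Banach algebra $M(\Gamma)$ under convolution. For $\phi\in L^1(\cU)$, write $\phi\star\nu=\int\mQ\nu\,\phi(\mQ)\,d\mQ$, where $d\mQ$ is Haar measure. It suffices to find $L$ such that every $\nu$ satisfying \eqref{eq:position} has a finite representation
\begin{equation}\label{eq:bezout}
 \sum_ia_i*(\phi_i\star\nu)=\iota_{\bzero},\qquad a_i\in M(\Gamma),\qquad\sum_i\|a_i\|\,\|\phi_i\|_1\le L .
\end{equation}
Indeed, one then takes $\Lambda$ to be the real part of $\sum_ia_i(d\bw)\phi_i(\mQ)\,d\mQ$, viewed as a measure on the maps $\by\mapsto\bw+\mQ\by$.

\emph{Step 2: a character.}
Suppose that no such $L$ exists. For each $n$, choose $\nu_n=\sum_k\pi_{k,n}\iota_{\by_{k,n}}$ for which \eqref{eq:bezout} is impossible with $L=n$. Pass to a subsequence along which $\pi_{k,n}\to\pi_k\ge c_\pi$ and each $\by_{k,n}$ is either always zero or never zero. Call an index of the second kind a \emph{scale}. After a further subsequence, for every scale $j$ and every $k$, the vectors $\by_{k,n}/|\by_{j,n}|$ either converge or tend to infinity in norm.

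Let $\mathfrak A$ be the algebra of bounded sequences in $M(\Gamma)$, modulo those tending to zero in norm. It is again a commutative unital Banach algebra. Let $b_k(\phi)\in\mathfrak A$ be the class of $(\phi\star\iota_{\by_{k,n}})_n$. Then $\sum_k\pi_kb_k(\phi)$ is the class of $(\phi\star\nu_n)_n$.

These sums, for $\phi\in L^1(\cU)$, generate a proper ideal. Otherwise there would be finitely many $\phi_i$ and bounded sequences $a_{i,n}$ with
\[
 \sum_ia_{i,n}*(\phi_i\star\nu_n)=\iota_{\bzero}-\epsilon_n,\qquad\|\epsilon_n\|\to0 .
\]
Convolving with $\sum_{m\ge0}\epsilon_n^{*m}$ would give \eqref{eq:bezout} with a single $L$ for all large $n$.

Every proper ideal of a commutative unital complex Banach algebra lies in the kernel of a character, that is, a continuous multiplicative linear functional sending the unit to one \citep[Chapter~11]{R1991}. Thus some character $X$ of $\mathfrak A$ satisfies
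\begin{equation}\label{eq:kill}
 \sum_k\pi_kX\{b_k(\phi)\}=0\qquad\text{for all }\phi\in L^1(\cU).
\end{equation}
For a scale $j$ and $m\in M(\Gamma)$, let $D_jm\in\mathfrak A$ be the class of the dilations of $m$ by the factors $|\by_{j,n}|$. Then $X_j=X\circ D_j$ is a character of $M(\Gamma)$. Call $j$ \emph{regular} if $X_j$ does not vanish identically on $L^1(\Gamma)$.

\emph{Step 3: scales that are not regular contribute nothing.}
Let $j$ be such a scale, and let $\bx$ be the limit of the unit vectors $\by_{j,n}/|\by_{j,n}|$. Write these vectors as $\mQ_n\bx$ with $\mQ_n\to\mI$ in $SO(q)$. Translation is continuous in $L^1(SO(q))$, so $\phi\star\iota_{\mQ_n\bx}$ converges in norm to $\sigma=\phi\star\iota_{\bx}$. Hence $b_j(\phi)=D_j\sigma$.

The measure $\sigma$ is absolutely continuous with respect to the uniform law on the sphere. For $q\ge2$, the sum of two independent uniform unit vectors has a Lebesgue density, so $\sigma*\sigma\in L^1(\Gamma)$. Therefore
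\begin{equation}\label{eq:irregular}
 X\{b_j(\phi)\}^2=X_j(\sigma*\sigma)=0 .
\end{equation}
If no scale were regular, \eqref{eq:kill} would reduce to $\sum_{k:\by_{k,n}=\bzero}\pi_k\int\phi=0$ for all $\phi$. This is false, because $\by_{1,n}=\bzero$.

\emph{Step 4: the largest regular scale.}
Choose a regular scale $j$ such that $|\by_{k,n}|/|\by_{j,n}|$ is bounded for every regular $k$. Let $I$ be the set of indices $k$ for which $\bx_{k,n}=\by_{k,n}/|\by_{j,n}|$ has a finite limit $\bx_k$. Then $1\in I$, and every index outside $I$ is a scale that is not regular.

Take $\psi\in L^1(\Gamma)$ with $X_j(\psi)=1$. The function $E(\by)=X_j(\iota_{\by})=X_j(\iota_{\by}*\psi)$ is continuous on $\Gamma$, with $E(\by+\by')=E(\by)E(\by')$ and $E(\bzero)=1$. It has no zeros, since $E(\by)=E(\by/m)^m$ for every $m$. Its continuous logarithm vanishing at $\bzero$ is additive on the convex cone $\Gamma$. Hence $E(\by)=\exp(\bzeta^\top\by)$ for some $\bzeta\in\mathbb C^q$.

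For $k\in I$, continuity of translation in $L^1(\R^q)$ gives $(\phi\star\iota_{\bx_{k,n}})*\psi\to(\phi\star\iota_{\bx_k})*\psi$ in norm. Consequently,
\[
 X\{b_k(\phi)\}=X\{b_k(\phi)\,D_j\psi\}=X_j\{(\phi\star\iota_{\bx_k})*\psi\}=\int_{\cU}\exp(\bzeta^\top\mQ\bx_k)\,\phi(\mQ)\,d\mQ ,
\]
where the last step moves $X_j$ inside an $L^1(\Gamma)$-valued integral. Together with \eqref{eq:kill} and \eqref{eq:irregular}, this shows that $\sum_{k\in I}\pi_k\exp(\bzeta^\top\mQ\bx_k)=0$ for all $\mQ\in\cU$, contradicting Lemma~\ref{lem:exp}.
\end{proof}

\begin{lemma}[Explicit inversions]\label{lem:explicit}
If $K=2$ and $p\ge2$, then $\nu$ has a $(3,1/3)$-inversion. If $K\ge2$, $\min_k\pi_k\ge c_\pi$, and $p\ge N(K-1)$ with $N=\lceil2/c_\pi\rceil+1$, then $\nu$ has an $(N^{5d},N^{-3d})$-inversion, where $d=(N-1)(K-1)$.
\end{lemma}

\begin{proof}
For $K=2$ we use the familiar equilateral-triangle identity. Assume $s=\pi_2/\pi_1\le1$, and let $\bzero,\bv,\bw$ form an equilateral triangle of side $|\by_1-\by_2|$. With $\nu_{\bx,\by}=\pi_1\iota_{\bx}+\pi_2\iota_{\by}$,
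\[
 \iota_{\bzero}=\nu_{\bzero,\bv}+s\,\nu_{\bzero,\bw}-s\,\nu_{\bv,\bw}.
\]
The cone $\{\bx:\bx^\top\bv\le0,\ \bx^\top\bw\le0\}$ has solid angle at least $1/3$.

For the second claim, note that $N\ge5$ and $K\le N$, and place the atoms in $\R^{K-1}$. The $K$ cones $\{\bxi:\bxi^\top\by_k=\max_l\bxi^\top\by_l\}$ cover $\R^{K-1}$. We may therefore relabel and translate so that $\by_1=\bzero$ and $\cC_0=\{\bxi:\max_k\bxi^\top\by_k\le0\}$ has solid angle at least $1/K$.

Consider the following polynomial in the $d$ variables $t_{ik}$, $1\le i<N$, $2\le k\le K$:
\[
 m(t)=\pi_1+\binom N2^{-1}\sum_{1\le i<j\le N}\ \sum_{k=2}^K\pi_k\,t_{ik}t_{i+1,k}\cdots t_{j-1,k}.
\]
Given complex numbers $|t_i|\le1$ and orthonormal vectors $\epsilon_i$, define unit vectors by $z_1=\epsilon_1$ and $z_{i+1}=t_iz_i+(1-|t_i|^2)^{1/2}\epsilon_{i+1}$. Then $\langle z_j,z_i\rangle=t_i\cdots t_{j-1}$ for $i<j$. Since $\|\sum_iz_i\|^2\ge0$, the average of these products has real part at least $-1/(N-1)$. Hence
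\[
 \operatorname{Re}m\ge c_\pi-\frac1{N-1}\ge\frac1N
\]
on the closed unit polydisc. Dilating the variables by $\varrho=1+1/(4N^2)$ changes $m$ by at most $\varrho^N-1\le1/(2N)$. Thus $|1/m|\le2N$ on the polydisc of radius $\varrho$. By Cauchy's estimates, the Taylor coefficients of $1/m$ have absolute sum at most $2N(4N^2+1)^d\le N^{5d}$.

Let $\be_1,\dots,\be_N$ be the standard basis of $\R^N$, and define isometric embeddings of $\R^{K-1}$ into $\R^{N(K-1)}\subset\R^p$ by $\mJ_{ij}\by=(\be_i-\be_j)\otimes\by/\sqrt2$. Substitute the point mass at $\mJ_{i,i+1}\by_k$ for $t_{ik}$, with convolution as the product. By telescoping, $m$ becomes the average of the measures $\mJ_{ij}\nu$ over $i<j$. The identity $(1/m)m=1$ then becomes \eqref{eq:inv}, with $\|\Lambda\|\le N^{5d}$.

Every atom that appears is a sum of vectors $\mJ_{i,i+1}\by_k$. So \eqref{eq:side} holds on the cone of points whose first $N$ blocks $\bxi_i\in\R^{K-1}$ satisfy $\bxi_i-\bxi_{i+1}\in\cC_0$ for all $i<N$. Under the Gaussian law, these differences have covariance $\mathbf B\otimes\mI$, where $\mathbf B$ is tridiagonal with entries $(-1,2,-1)$. We have $\det\mathbf B=N$ and $\lambda_{\min}(\mathbf B)=4\sin^2\{\pi/(2N)\}\ge N^{-2}$. Their density at $\bw\in\R^d$ is therefore at least $(2\pi)^{-d/2}N^{-(K-1)/2}\exp(-N^2|\bw|^2/2)$. Integrating over $\cC_0^{N-1}$ gives a solid angle of at least $N^{-(K-1)/2}N^{-d}K^{-(N-1)}\ge N^{-3d}$.
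\end{proof}

\subsection{Proofs of Theorems~\ref{thm:reverse} and~\ref{thm:population}}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
The upper bound is the data-processing inequality, and the case $K=1$ is trivial. For the lower bound, a linear change of variables lets us assume $\mP=\mI$. Put
\[
 \gamma(\bx)=g(|\bx|^2),\qquad a(\bx)=g'(|\bx|^2)-g(|\bx|^2),\qquad\nu=\sum_k\pi_k\iota_{\bmu_k}.
\]
Then $f=\nu*\gamma$ is $f_{\theta,g}$, and $F=\nu*a$ is $f_{\theta,g'}-f_{\theta,g}$.

Each divergence in the statement has the form $\int\gamma\,\varphi(a/\gamma)$, where $\varphi(t)$ is one of
\[
 (1+t)\log(1+t)-t,\qquad(\sqrt{1+t}-1)^2,\qquad t^2,\qquad|t|.
\]
Set $\Phi(t)=\varphi(|t|)$. For the first two choices, $\varphi(t)/t^2$ is nonincreasing on $[-1,\infty)$, equals $1$ at $t=-1$, and exceeds $1/6$ at $t=1$. In all four cases, therefore, $\Phi$ is even and convex, $\Phi(0)=0$, and
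\begin{equation}\label{eq:Phi}
 \Phi\le\varphi\le6\Phi\ \text{ on }[-1,\infty),\qquad\Phi(Lt)\le L^2\Phi(t)\ \text{ for }L\ge1 .
\end{equation}
Let $\Theta(s,y)=y\,\Phi(s/y)$. This function is convex in $s$ and nonincreasing in $y$. We extend it to $y=0$ by its monotone limit, which matches the usual conventions for the divergences.

Take an $(L,\omega)$-inversion $(\Lambda,\cC)$ of $\nu$; necessarily $L\ge1$. Since $a$ is radial, $(T\nu)*a=F\circ T^{-1}$ for every isometry $T$. Convolving \eqref{eq:inv} with $a$ gives
\[
 a(\bx)=\int F(T^{-1}\bx)\,\Lambda(dT)\qquad\text{for almost every }\bx .
\]
If $\bx\in\cC$, then \eqref{eq:side} implies $|\bx-T\bmu_k|\ge|\bx|$ for every $k$. Since $g$ is nonincreasing,
\[
 f(T^{-1}\bx)=\sum_k\pi_k\gamma(\bx-T\bmu_k)\le\gamma(\bx).
\]
Apply \eqref{eq:Phi}, then Jensen's inequality for the subprobability measure $|\Lambda|/L$, and then the last display. For almost every $\bx\in\cC$, this gives
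\begin{align*}
 \Theta\{a(\bx),\gamma(\bx)\}
 &\le L\int\Theta\{F(T^{-1}\bx),\gamma(\bx)\}\,|\Lambda|(dT)\\
 &\le L\int\Theta\{F(T^{-1}\bx),f(T^{-1}\bx)\}\,|\Lambda|(dT).
\end{align*}
Integrate over $\cC$. The left side is radial, and isometries preserve Lebesgue measure, so
\[
 \omega\int_{\R^p}\Theta(a,\gamma)\le L^2\int_{\R^p}\Theta(F,f).
\]
By \eqref{eq:Phi}, the theorem holds with $c=\omega/(6L^2)$. Lemmas~\ref{lem:inversion} and~\ref{lem:explicit} give the stated constants. For total variation, $\Theta$ does not depend on $y$, so monotonicity is not used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:population}]
The first step is the argument of \citet{CT1984}, with an added change of measure. Assume that the right side of \eqref{eq:contraction} is finite. Let $(\bX,Z)$ follow the model $(\theta,g^\circ)$, and let $r_k^\circ$ and $r_k$ be the responsibilities under $g^\circ$ and $g$. Let $\varrho$ be the density, with respect to $Q^\circ$, of the absolutely continuous part of $Q$. Then $\E\log\varrho(\bdelta)=-\cE(\theta,g^\circ)$. Define
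\[
 W=\varrho(\bdelta)\,\frac{r_Z(\bX)}{r_Z^\circ(\bX)}\,\frac{g^\circ(\delta_Z)}{g^+(\delta_Z)}.
\]
Given $\bX$, the label equals $k$ with probability $r_k^\circ(\bX)$, and all responsibilities are functions of $\bdelta$. Hence \eqref{eq:lambda} and \eqref{eq:foc} give
\[
 \E W\le\int\sum_kr_k\,\frac{g^\circ(\delta_k)}{g^+(\delta_k)}\,dP\le1 .
\]
On the other hand,
\[
 \log W=\log\varrho(\bdelta)+\log\frac{f_{\theta,g^\circ}(\bX)}{f_{\theta,g}(\bX)}-\log\frac{g^\circ(\delta_Z)}{g(\delta_Z)}+\log\frac{g^\circ(\delta_Z)}{g^+(\delta_Z)},
\]
and the first three terms are integrable. Since $\E\log W\le0$,
\[
 \KL(g^\circ\|g^+)\le\KL(g^\circ\|g)-\KL(f_{\theta,g^\circ}\|f_{\theta,g})+\cE(\theta,g^\circ).
\]
The current iterate $g$ is nonincreasing, so Theorem~\ref{thm:reverse} applies to the subtracted term. This proves \eqref{eq:contraction}, and \eqref{eq:tracking} follows by induction.
\end{proof}

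\subsection{Proofs of Theorem~\ref{thm:sample} and Corollary~\ref{cor:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Condition on $\theta$. Let $P^\circ$ have density $f_{\theta,g^\circ}$, and write $\cH=\cH(\theta,g^\circ)$. For $g\in\cG_n$, put $D(g)=\KL(g^\circ\|g)$ and
\[
 v_g=\sum_kr_k^\circ\log\frac{g^\circ(\delta_k)}{g(\delta_k)},\qquad l_g=\log\frac{f_{\theta,g^\circ}}{f_{\theta,g}} .
\]
Both are functions of $\bdelta$ bounded in absolute value by $b$. We have $P^\circ v_g=D(g)$, and $cD(g)\le P^\circ l_g\le D(g)$ by Theorem~\ref{thm:reverse}. If $g^+$ is the empirical update of $g$, then Jensen's inequality and \eqref{eq:foc} give
\begin{equation}\label{eq:basic}
 P_n(v_{g^+}-v_g+l_g)=P_n\sum_kr_k^\circ\log\frac{r_k\,g^\circ(\delta_k)}{r_k^\circ\,g^+(\delta_k)}\le0 .
\end{equation}

We next compare $P_n$ with $P^\circ$. For $|t|\le b$ and $b\ge1$, one has $t^2\le3b(e^{-t}-1+t)$. Apply this to the labeled and unlabeled log-likelihood ratios, and note that $v_g$ is a conditional expectation of the former. It follows that $P^\circ\psi^2\le3bD(g)$ for $\psi\in\{v_g,l_g\}$. The triangle and Cauchy--Schwarz inequalities, applied to the square roots of the densities of $Q$ and $Q^\circ$, yield
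\[
 (P\psi^2)^{1/2}\le\sqrt{3bD(g)}+b\cH,\qquad|P\psi-P^\circ\psi|\le2\cH\sqrt{3bD(g)}+b\cH^2 .
\]
By Bernstein's inequality, $|P_n\psi-P\psi|\le(2yP\psi^2/n)^{1/2}+2by/n$ with probability at least $1-2e^{-y}$.

The vectors of log-weights of members of $\cG_n$ lie in $[-b,0]^M$. Cover this cube by at most $(nb+1)^M$ cubes of side $1/n$, and pick one admissible vector from each cube that contains one. Within a cube, $v_g$, $l_g$, and $D(g)$ vary by at most $1/n$. Take $y=x+\log4+2Mb$, and use a union bound and the arithmetic--geometric mean inequality. With probability at least $1-e^{-x}$,
\[
 |P_n\psi-P^\circ\psi|\le\frac c4D(g)+C\varepsilon,\qquad\varepsilon=b\Bigl\{\cH^2+\frac{Mb+x}n\Bigr\},
\]
for all $g\in\cG_n$ and $\psi\in\{v_g,l_g\}$. On this event,
\[
 \tfrac34D(g)-C\varepsilon\le P_nv_g\le\tfrac54D(g)+C\varepsilon,\qquad P_nl_g\ge\tfrac{3c}4D(g)-C\varepsilon\ge\tfrac c2P_nv_g-2C\varepsilon .
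\]
Now \eqref{eq:basic} gives $P_nv_{g^+}\le(1-c/2)P_nv_g+2C\varepsilon$. Iterate from $P_nv_{\widehat g^{(0)}}\le b$, and use $D(g)\le\frac43(P_nv_g+C\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $h=n^{-1/5}$ and $J=\lceil h^{-1}\log^2n\rceil$, and let $B_j$ be the hat function at $jh$ on the grid $h\mathbb Z$. Take as $g_1,\dots,g_M$ the Gaussian scale mixtures whose log-scale densities are proportional to $B_j^2$ or $B_jB_{j+1}$, with all indices in $[-J,J]$. Then $M=4J+1$ and $b\le C\log n$.

The linear interpolant of $\sqrt\rho$ on the grid has $L^2$ error at most $h^2\sqrt A$. Deleting the terms with $|j|>J$ changes it by a function of squared norm at most $h\sum_{|j|>J}\rho(jh)\le C/n$. Normalizing the result in $L^2$ at most doubles the error. Its square is then a convex combination of the $M$ chosen log-scale densities. Mixing in the uniform weights with total mass $1/n$ costs at most $2/n$ in $H^2$. By data processing, we obtain $g^\circ\in\cG_n$ with $H^2(g^\circ,g^*)\le Cn^{-4/5}$.

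Data processing also gives $\cH(\theta,g^\circ)\le H(g^\circ,g^*)+\cH(\theta,g^*)$. Apply Theorem~\ref{thm:sample} with $x=\log n$, and conclude by $H^2\le\KL$ and the triangle inequality.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:lower} and~\ref{prop:two}}
In both proofs we may take $\mP=\mI$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $(\bX,Z)$ follow the model $(\theta,g^*)$, and put $R=|\bX-\bmu_Z|$. Let $h\ne0$ be smooth, with $\E h(R)=0$ and with compact support in $(\max_{k,l}|\bmu_k-\bmu_l|,\infty)$. Define
\[
 Ah(\bx)=\sum_kr_k(\bx;\theta,g^*)\,h(|\bx-\bmu_k|),\qquad Bh(r)=\sum_k\pi_k\,\E\,Ah(\bmu_k+r\bU).
\]
These are $\E\{h(R)\mid\bX=\bx\}$ and $\E\{Ah(\bX)\mid R=r\}$. In the $L^2$ spaces of the laws of $R$ and $\bX$, therefore, $\langle h,Bh\rangle=\|Ah\|^2\le\|h\|^2$.

Set $g(r^2)=\gamma(r)\{1+\epsilon h(r)\}$, so that $f_{\theta,g}=f_{\theta,g^*}(1+\epsilon Ah)$. By \eqref{eq:raw},
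\[
 \bar g(r^2)=\gamma(r)\{1+\epsilon(h-Bh)(r)+O(\epsilon^2)\}.
\]
Both $g(r^2)$ and $\bar g(r^2)$ equal $\gamma(r)$ outside a fixed compact subinterval of $(0,\infty)$, and on it they differ from $\gamma$ by $O(\epsilon)$ in $C^1$. Since $\gamma'<0$, both belong to $\cG_\downarrow$ for small $\epsilon$. Testing \eqref{eq:foc} against $\bar g$ gives $\chi^2(\bar g\|g^+)\le0$, so $g^+=\bar g$. A second-order expansion and the Cauchy--Schwarz inequality now yield
\begin{equation}\label{eq:ratio}
 \lim_{\epsilon\to0}\frac{\KL(g^*\|g^+)}{\KL(g^*\|g)}=\frac{\|h-Bh\|^2}{\|h\|^2}\ge\Bigl(1-\frac{\|Ah\|^2}{\|h\|^2}\Bigr)^2 .
\end{equation}

Fix $s>0$ and a nonzero smooth bump function $\psi$. Take $h(r)=\beta(r-r_0)$, where $\beta(r)=\psi(r/\ell)\cos(sr+\alpha)$ and $r_0$ is large. Shifting $\alpha$ by half a period changes the sign of $\E h(R)$, so some phase makes it zero.

Let $r_0\to\infty$ with $\ell$ fixed. Uniformly for $|\bx|-r_0$ bounded, we have $\gamma(|\bx-\bmu_k|)/\gamma(r_0)\to1$ and $|\bx-\bmu_k|=|\bx|-\bx^\top\bmu_k/|\bx|+o(1)$. In polar coordinates, uniformly in $\alpha$,
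\[
 \frac{\|Ah\|^2}{\|h\|^2}=\frac{\E\int\{\sum_k\pi_k\beta(r-\bU^\top\bmu_k)\}^2\,dr}{\int\beta(r)^2\,dr}+o(1).
\]
As $\ell\to\infty$, the fraction on the right tends to $\E|\sum_k\pi_k\exp(\mathrm is\,\bU^\top\bmu_k)|^2$, again uniformly in $\alpha$. Choose $s$ nearly attaining $S_\theta$, and apply \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Define $\gamma$ and $a$ as in the proof of Theorem~\ref{thm:reverse}, and put $\bv=\bmu_1-\bmu_2$. For $t>0$, let $E_t=\{\gamma<t\}$ and $a_t=a\mathbf 1_{E_t}$, which lies in $L^2(\R^p)$. Bound the mixture density by the larger of its two components, and use $1/y=\int_0^\infty\mathbf 1\{y<t\}t^{-2}dt$. Expanding the square gives
\begin{align*}
 \chi^2(f_{\theta,g'}\|f_{\theta,g})
 &\ge\frac14\int\frac{\{a(\bx)+a(\bx+\bv)\}^2}{\max\{\gamma(\bx),\gamma(\bx+\bv)\}}\,d\bx\\
 &=\frac12\int_0^\infty\Bigl\{\int a_t(\bx)^2\mathbf 1_{E_t}(\bx+\bv)\,d\bx+\int a_t(\bx)a_t(\bx+\bv)\,d\bx\Bigr\}\frac{dt}{t^2}.
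\end{align*}
If $\bx\in E_t$ and $\bx^\top\bv\ge0$, then $\bx+\bv\in E_t$. So the first inner integral is at least $\frac12\int a_t^2$. For the second we use the standard simplex bound. Let $\bv_0,\dots,\bv_p$ be the vertices of a regular simplex of side $|\bv|$. Since $a_t$ is radial, expanding $\int\{\sum_ia_t(\bx+\bv_i)\}^2d\bx\ge0$ shows that the second inner integral is at least $-p^{-1}\int a_t^2$. The lower bound follows, because $\int_0^\infty t^{-2}\int a_t^2\,d\bx\,dt=\chi^2(g'\|g)$.

For the upper bound, let $\gamma$ be proportional to $A>1$ on $|\bx|\le r$, to $1$ on $r<|\bx|\le r+|\bv|+1$, and to $0$ beyond. Let $a$ be radial with integral zero, equal to $\pm\gamma$ on the shell $r<|\bx|<r+\eta$ and to zero elsewhere. As $\eta\to0$, the shells about the two centers overlap in a vanishing fraction of their volume. The ratio of divergences therefore tends to
\[
 \frac{1-\beta}2+\frac\beta{1+A},
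\]
where $\beta$ is the fraction of the sphere of radius $r$ about $\bmu_1$ that lies within distance $r$ of $\bmu_2$. Since $\beta\to1/2$ as $r\to\infty$, letting $r,A\to\infty$ gives $1/4$.

Finally, raise $\gamma$ to the level $A$ everywhere on its support except on the thin shell, and renormalize. The generator is no longer monotone, and the same calculation gives the limit $1/(1+A)$, which tends to zero.
\end{proof}

\end{document}
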